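# Likelihood-Optimal Unigram Tokenizers Need Not Approach the Entropy Rate of a Markov Source

Claude

*Autonomous unpublished manuscript*

## Abstract

Rajaraman, Jiao and Ramchandran showed that, on Markov sources with positive transition probabilities, a unigram model over LZW tokens approaches the entropy rate as the dictionary grows. One would expect the same of the Unigram tokenizer, which is trained for likelihood. We show that this fails for the global optima of its population objective, the likelihood summed over all segmentations.

For every large dictionary size $d$, there is a first-order source with all transition probabilities $\Omega(\log^{-3}d)$ on which every optimal Unigram tokenizer outputs only single characters. Its excess loss is bounded below by a constant, although $O(\log\log d/\log d)$ is achievable. If transitions may be forbidden, one source defeats all large dictionary sizes. For each $\epsilon>0$ we construct such a source, Markov of finite order and of entropy rate at most $\epsilon$, on which every unigram model over the resulting tokens pays at least $1-\epsilon$ bits per character. No stationary source has a limiting excess above one bit. Raising the segmentation weights in the objective to any fixed power $\beta>1$ removes the failure. Our results concern the objective, not the heuristics used to optimize it.

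## 1 Introduction

A tokenizer is usually trained before the language model, with an objective of its own. LZW and byte-pair encoding (BPE) collect frequent substrings. The Unigram tokenizer (Kudo, 2018) fits a statistical model: it treats text as a concatenation of independent tokens, chooses the dictionary and token probabilities by maximum likelihood, and encodes each string by its most probable segmentation.

Rajaraman, Jiao and Ramchandran (2024) evaluate a tokenizer by the cross-entropy of the best unigram model on its output. Consider a first-order Markov source with entropy rate $H_\infty$ and all transition probabilities at least $\delta$. Their main theorem gives a tokenizer with $d$ tokens and loss at most

$$\frac{H_\infty}{1-\varepsilon},\qquad \varepsilon=\frac{\log(1/\delta)}{0.99\log d},\tag{1}$$

provided $\varepsilon<1$. They obtain this for LZW, and a weaker bound for a variant of BPE. They remark that these likelihood-free methods match jointly optimized tokenizers such as Unigram, for which they prove no bound.

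Unigram looks like the easiest case to which (1) could be extended, since it is trained and evaluated with the same model class. We show that the extension is false and determine how large the error can be. Throughout, *optimal* refers to the global optimum of the population objective (Definition 2.1). Our main results are the following.

1. **The bound (1) fails under its own hypothesis.** For every large $d$ there is a positive first-order source, depending on $d$, with $\varepsilon=O(\log\log d/\log d)$, on which every optimal Unigram tokenizer has constant excess loss. It can coincide with the character tokenizer or be worse than it. Changing the encoder does not remove the gap (Theorem 4.1).

2. **A larger dictionary need not help.** There is a fixed first-order source on five letters, with some forbidden transitions, on which the excess stays bounded away from zero as $d\to\infty$ (Theorem 4.5).

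3. **The worst-case limiting excess is exactly one bit per character.** It is never larger on a stationary source. It comes arbitrarily close to one bit on finite-order Markov sources with forbidden transitions, large alphabets and arbitrarily small entropy rate. Thus no multiplicative guarantee holds for this class (Theorem 4.6).

4. **A small change to the objective suffices.** Raise the segmentation weights to a power $\beta>1$. On every stationary source, the optimum then has at most $\beta/(\beta-1)$ times the least excess loss achievable with $d$ tokens that include the alphabet (Theorem 5.1).

The main difficulty is that many dictionaries describe a given source equally well, or nearly so, and some of them tokenize it well. A lower bound must exclude all of these, whatever their token lengths.

### 1.1 Related Work

The closest work is that of Rajaraman et al. (2024), whose loss we use. They also give examples of bad tokenizers, with dictionaries designed for the purpose. In our examples the training objective selects the dictionary. Fesharaki et al. (2026) prove finite-context guarantees for greedy tokenizers on Markov sources. We know of no earlier lower bound on the excess loss of the optimum of the Unigram objective.

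The model underlying Unigram is the multigram model of Deligne and Bimbot (1995). Land and Pinter (2025) observe experimentally that improving its objective tends to worsen compression. Land (2026) replaces marginal likelihood training by training on a single segmentation, and Yavuz et al. (2026) separate the effects of objective and search procedure. Cao and Rimell (2021) study the difference between one segmentation and the sum over segmentations when evaluating language models.

We borrow several ideas. Writing a Markov chain as a concatenation of independent blocks is the splitting construction of Nummelin (1978). The divisibility argument in Appendix A is a weighted analogue of the factorization of finite maximal codes in commuting variables (Schützenberger, 1965). Lemma A.1 uses the standard averaging construction of invariant measures. Interpolating between sums and maxima over latent variables is familiar from work on EM (Samdani et al., 2012).

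**Notation.** Logarithms are natural, so one bit is $\log 2$. $H_{\rm Ber}$ is the binary entropy function. For a finite alphabet $\mathcal A$, the set $\mathcal A^*$ contains all words and $\mathcal A^+$ the nonempty ones. A *parse* of a word is a factorization into nonempty words, called tokens. A *cut* is a boundary between tokens.

## 2 Formulation

Let $X$ be a stationary source on $\mathcal A$, with word probabilities $P(w)$ and entropy rate $H_\infty$. An encoder maps each string to a parse over a finite dictionary. Its loss is

$$\mathcal L(\mathsf{enc})=\inf_{Q'}\ \liminf_{m\to\infty}\frac1m\,\mathbb E\sum_{t\in\mathsf{enc}(X_{1:m})}\log\frac1{Q'(t)},\tag{2}$$

where $Q'$ ranges over distributions on the dictionary. This is the best unigram loss of Rajaraman et al., without their $O(\log m)$ term for the number of tokens. Our upper bounds also hold with $\limsup$.

The *block tokenizer*, with dictionary $\mathcal A^r\cup\mathcal A$, has loss at most $H(X_{1:r})/r$. This tends to $H_\infty$ on every stationary source.

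The *frequency* of a token is the lower limit of its expected count per character. If each $t$ in a finite set has frequency at least $g_t$, then Gibbs' inequality gives

$$\mathcal L(\mathsf{enc})\ge\Phi(g):=\sum_t g_t\log\frac{\sum_{t'}g_{t'}}{g_t}.\tag{3}$$

A *lexicon* is a probability distribution $Q$ on $\mathcal A^+$. Define

$$W_Q(s)=\sum_{t_1\cdots t_j=s}\prod_iQ(t_i),\qquad V_Q(s)=\max_{t_1\cdots t_j=s}\prod_iQ(t_i),$$

both equal to $1$ on the empty word. Let $\mathcal U_d$ be the set of lexicons whose support contains $\mathcal A$ and has at most $d$ elements. For $Q\in\mathcal U_d$, put

$$\mathcal M(Q)=\lim_m\frac1m\mathbb E\log\frac1{W_Q(X_{1:m})},\qquad \mathcal V(Q)=\lim_m\frac1m\mathbb E\log\frac1{V_Q(X_{1:m})}.$$

The limits exist by subadditivity. The quantity $\mathcal M$ is the Unigram training objective on long strings with unlimited data. Since $\sum_{|s|=m}W_Q(s)\le1$, we have

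$$\Delta(Q):=\mathcal M(Q)-H_\infty\ge0.$$

**Definition 2.1 (Optimal Unigram tokenizer).** A lexicon $Q\in\mathcal U_d$ is *optimal* if $\Delta(Q)\le2\inf_{\mathcal U_d}\Delta$. Its encoder $\mathsf{enc}_Q$ returns a *Viterbi parse*, meaning one that attains $V_Q$, with ties broken arbitrarily.

Every minimizer of $\mathcal M$ is optimal. The factor $2$ only accommodates infima that are not attained. Note that (2) refits the token probabilities after encoding, so our lower bounds do not come from reusing $Q$.

A string of length $m$ has at most $2^m$ parses. Hence

$$\mathcal L(\mathsf{enc}_Q)\le\mathcal V(Q)\le\mathcal M(Q)+\log2.\tag{4}$$

### 2.1 Data generating process

Let $(T_i)$ be a stationary token process with law $\mu$ and finite mean token length $1/\rho$. Concatenate the tokens, and place the origin uniformly inside a length-biased token. This gives a jointly stationary text and set of cuts, the *stationary concatenation*. The tokens $t_1,\dots,t_j$ start at a given position with probability $\rho\,\mu(t_1,\dots,t_j)$.

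If the tokens are independent with law $Q$, we call the text law $P_Q$ the *source generated by* $Q$. It is ergodic.

One class of lexicons generates first-order Markov chains. Draw the first letter of a token from a distribution $v$. After a letter $a$, append $a'$ with probability $N(a,a')$, or stop with probability $u(a)=1-\sum_{a'}N(a,a')$. Then

$$Q(a_1\cdots a_j)=v(a_1)\prod_{i<j}N(a_i,a_{i+1})\;u(a_j),\qquad P_Q(a'\mid a)=N(a,a')+u(a)v(a').\tag{5}$$

## 3 The role of marginalization

Consider the binary switching chain of Rajaraman et al., which changes letter with probability $p\in(1/2,1)$. In (5), take $v=(p,1-p)$ and let $N(0,1)=(2p-1)/p$ be the only nonzero entry of $N$. This shows that three tokens generate the chain exactly:

$$Q(0)=Q(1)=1-p,\qquad Q(01)=2p-1.\tag{6}$$

Thus $\Delta(Q)=0$. However, the objective adds the weights of the two parses of $01$, while the encoder must choose one of them.

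If $2p-1<(1-p)^2$, that is, $p<2-\sqrt2$, the encoder never uses the token $01$. The loss is then $\log2$. If $p>2-\sqrt2$, it always uses that token. The frequencies of $0,1,01$ are then $\frac{1-p}2,\frac{1-p}2,\frac p2$. Evaluating $\Phi$ and subtracting $H_{\rm Ber}(p)$ gives the respective excess losses

$$\Gamma_0(p)=\log2-H_{\rm Ber}(p),\qquad \Gamma_1(p)=\log2-H_{\rm Ber}(p/2).$$

Both are positive. Write $\Gamma(p)=\Gamma_0(p)$ for $p<2-\sqrt2$, and $\Gamma(p)=\Gamma_1(p)$ otherwise. At $p=0.6$ the loss is about $0.755$, which exceeds the character-level loss of $0.693$.

This example does not settle the question for large $d$. Grouping consecutive tokens produces lexicons with longer tokens that generate the same chain, so the objective has many minimizers. We next perturb the source so that all optimal lexicons are bad.

## 4 Unigram models under the Unigram tokenizer

**Theorem 4.1.** Fix $p\in(1/2,1)$. For every sufficiently large $d$ there is a first-order Markov source on $O(\log^2d)$ letters, with $\delta=\Omega(\log^{-3}d)$ and $H_\infty=H_{\rm Ber}(p)+o(1)$, such that:

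**(a)** The minimum of $\mathcal M$ over $\mathcal U_d$ is attained, and every optimal $Q$ satisfies
$$\mathcal L(\mathsf{enc}_Q)\ge H_\infty+\Gamma(p)-o(1).$$
If $p<2-\sqrt2$, then $\mathsf{enc}_Q$ splits every string into single characters.

**(b)** Every encoder that uses the dictionary of an optimal $Q$ has loss at least $H_\infty+\min\{\Gamma_0(p),\Gamma_1(p)\}-o(1)$.

**(c)** A block tokenizer with at most $d$ tokens has loss at most $H_\infty+O(\log\log d/\log d)$.

The optimal tokens here have length at most $\log_2(d+1)$. Parts (a) and (b) therefore also hold if token lengths are capped at this or any larger value.

**Key insight.** The objective is indifferent to whether a long token would help the encoder, but it rewards every improvement in fit. We add a rare component whose exact description requires $d-3$ tokens. This leaves three tokens for the component that produces almost all of the text. The proof is in Appendix A.

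### 4.1 Pinning the lexicon of a fixed source

The source in Theorem 4.1 depends on $d$. To obtain a fixed source, we need a rare component that can absorb any budget.

**Definition 4.2.** A lexicon $Q_0$ on an alphabet $\mathcal A_0$ with $|\mathcal A_0|\ge2$ is *thin* if every letter has positive weight and its tokens can be listed so that
$$|t_i|\le C_0i,\qquad Q_0(t_i)\le C_0e^{-c_0i}$$
for some constants $c_0,C_0>0$. The list may be finite.

Add three letters $\langle$, $\bullet$ and $\rangle$. For $n\ge0$, call $\omega_n=\langle\,\bullet^n\rangle$ the *marker* of index $n$. Set $\gamma=e^{-c_0/100}$. For $\eta\in(0,1)$, define

$$Q_*(t)=(1-\eta)Q_0(t)\quad(t\in\mathcal A_0^+),\qquad Q_*(\omega_n)=\eta(1-\gamma)\gamma^n.\tag{7}$$

**Theorem 4.3 (Pinning).** Let $Q_0$ be thin, let $\eta\in(0,1)$, and let the source be $P=P_{Q_*}$. There is $c>0$ such that, for all large $d$, optimal lexicons exist in $\mathcal U_d$ and each of them satisfies
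$$|Q(t)-Q_*(t)|\le e^{-cd}\qquad\text{for every word }t\text{ with }1\le|t|\le\sqrt d.$$

The proof shows that markers consume most of the budget. Some marker $\omega$ is therefore covered by just one token, which must be $\omega$ itself. The probability of $\omega w\omega$ then reveals $W_Q(w)$, and $W_Q$ determines $Q$.

The exponential accuracy matters because a Viterbi parse can make frequent use of tokens of very small weight. It allows us to pass from the lexicon to the encoder. For $w\in\mathcal A_0^*$, let $n_t(w)$ be the least number of copies of $t$ in a Viterbi parse of $w$ under $Q_*$.

**Corollary 4.4.** In the setting of Theorem 4.3, fix $t\in\mathcal A_0^+$. As $d\to\infty$, the frequency of $t$ under every optimal $\mathsf{enc}_Q$ is at least $f_t^*-o(1)$, where
$$f_t^*=\sum_{w\in\mathcal A_0^*}P\big(\,\rangle w\langle\,\big)\,n_t(w).$$

Applying this to the lexicon (6) gives the following.

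**Theorem 4.5.** For every $p\in(1/2,1)$ and $\epsilon>0$ there is an ergodic first-order Markov source on five letters, with some forbidden transitions, such that for all large $d$ every optimal $Q\in\mathcal U_d$ satisfies
$$\mathcal L(\mathsf{enc}_Q)\ge H_\infty+\Gamma(p)-\epsilon.$$

These three results are proved in Appendix B.

### 4.2 The worst case is one bit per character

Inequality (4) uses only the number of parses and ignores the benefit of refitting. It is nevertheless sharp for optimal lexicons.

**Theorem 4.6.**

**(a)** For every stationary source and every sequence of optimal $Q_d\in\mathcal U_d$,
$$\limsup_{d\to\infty}\mathcal L(\mathsf{enc}_{Q_d})\le H_\infty+\log2.$$

**(b)** For every $\epsilon>0$ there is an ergodic Markov source of finite order with $H_\infty\le\epsilon$ such that, for all large $d$, every optimal $Q\in\mathcal U_d$ satisfies
$$\mathcal L(\mathsf{enc}_Q)\ge\log2-\epsilon.$$
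The source has forbidden transitions. Its alphabet and order depend on $\epsilon$ but not on $d$.

**Interpretation.** The source in (b) consists mostly of long runs of zeros, separated by words that repeat one random label many times. A run of length $n$ is highly predictable, but its probability is spread over about $2^n$ parses. The encoder therefore prefers a rare token that covers most of the run and ends partway through the next word. It must then spell out the rest of that word, and a unigram model pays for the label again at every letter. Appendix C gives the construction.

## 5 Additional theoretical results

For $\beta\ge1$, define $\mathcal M_\beta$ like $\mathcal M$, with $W_Q(s)$ replaced by
$$\Big(\sum_{t_1\cdots t_j=s}\prod_iQ(t_i)^\beta\Big)^{1/\beta}.$$
Then $\mathcal M_1=\mathcal M$. Let $\mathcal L_d^{\rm opt}$ be the infimum of (2) over all encoders whose dictionary contains $\mathcal A$ and has at most $d$ tokens.

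**Theorem 5.1.** Consider any stationary source and any $\beta>1$. If $Q\in\mathcal U_d$ satisfies $\mathcal M_\beta(Q)\le\inf_{\mathcal U_d}\mathcal M_\beta+\zeta$, then
$$\mathcal L(\mathsf{enc}_Q)-H_\infty\le\frac\beta{\beta-1}\big(\mathcal L_d^{\rm opt}-H_\infty+\zeta\big).$$

*Proof.* Nonnegative parse weights satisfy $\sum x_i^\beta\le(\max x_i)^{\beta-1}\sum x_i$. Hence
$$\beta\mathcal M_\beta(Q)\ge(\beta-1)\mathcal V(Q)+\mathcal M(Q)\ge(\beta-1)\mathcal L(\mathsf{enc}_Q)+H_\infty.$$
Also $\mathcal M_\beta\le\mathcal V$. Finally, $\inf_{\mathcal U_d}\mathcal V\le\mathcal L_d^{\rm opt}$, because any $Q'$ in (2) can be given full support at arbitrarily small cost, and its Viterbi parse is at least as good as any other. Combining these inequalities proves the claim. ∎

Since $\mathcal L_d^{\rm opt}\to H_\infty$, the standard choice $\beta=1$ is the only $\beta\ge1$ whose optima can stay away from the entropy rate.

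## 6 Open Questions

We have not analyzed the EM and pruning procedure in SentencePiece (Kudo and Richardson, 2018). That procedure removes tokens that are not their own best parse (Land and Pinter, 2025), so it would discard most of the optimal lexicon in Theorem 4.1. Our results show that a guarantee like (1) for it cannot follow merely from its optimizing the objective well. We also give no finite-sample result, and Theorem 4.3 relies on differences in the objective that are exponentially small in $d$.

Theorem 4.1 has positive transitions and Theorem 4.5 has a fixed source. We have not obtained both at once.

**Conjecture 1.** There is a fixed first-order Markov source with positive transition probabilities on which the excess loss of optimal Unigram tokenizers stays bounded away from zero as $d\to\infty$.

## References

- K. Cao and L. Rimell. You should evaluate your language model on marginal likelihood over tokenisations. EMNLP, 2021.
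- S. Deligne and F. Bimbot. Language modeling by variable length sequences: theoretical formulation and evaluation of multigrams. ICASSP, 1995.
- A. J. Fesharaki, M. Rami and A. Tchamkerten. Effective context in transformers: an analysis of fragmentation and tokenization. arXiv:2605.13485, 2026.
- T. Kudo. Subword regularization: improving neural network translation models with multiple subword candidates. ACL, 2018.
- T. Kudo and J. Richardson. SentencePiece: a simple and language independent subword tokenizer and detokenizer for neural text processing. EMNLP System Demonstrations, 2018.
- S. Land. MinGram: a minimalist Unigram tokenizer with high compression and competitive morphological alignment. arXiv:2606.27019, 2026.
- S. Land and Y. Pinter. Which pieces does Unigram tokenization really need? arXiv:2512.12641, 2025.
- E. Nummelin. A splitting technique for Harris recurrent Markov chains. *Z. Wahrscheinlichkeitstheorie verw. Gebiete* 43, 1978.
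- N. Rajaraman, J. Jiao and K. Ramchandran. Toward a theory of tokenization in LLMs. arXiv:2404.08335, 2024.
- R. Samdani, M.-W. Chang and D. Roth. Unified expectation maximization. NAACL, 2012.
- M.-P. Schützenberger. Sur certains sous-monoïdes libres. *Bull. Soc. Math. France* 93, 1965.
- A. Yavuz, C. Meister and T. Pimentel. Objective vs. search: decomposing what makes a good tokeniser. arXiv:2609.19145, 2026.

# Appendix

## A Analysis of positive sources: Proof of Theorem 4.1

### A.1 Two basic lemmas

The first lemma turns a small value of $\Delta$ into a random parse of the source with nearly independent tokens. This parse is a tool of the analysis and is not the Viterbi parse.

**Lemma A.1.** Let $P$ be stationary, let $Q\in\mathcal U_d$, and write $\Delta=\Delta(Q)$. There is a stationary process $\mu$ on the support of $Q$, with mean token length $1/\rho$, whose stationary concatenation has text law $P$. For every $j$ and every set $E$ of $j$-tuples of tokens,

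$$\Big|\sqrt{\rho\,\mu(E)}-\sqrt{\rho\,Q^{\otimes j}(E)}\Big|\le\sqrt{j\Delta}.\tag{8}$$

In particular, $\Delta=0$ implies $P=P_Q$.

*Proof.* Draw $X_{1:m}$ from $P$. Draw a parse $T_1,\dots,T_J$ of it with probability $\prod_iQ(T_i)/W_Q(X_{1:m})$, and continue with independent tokens from $Q$. Call the resulting law $\Pi$.

With respect to $Q^{\otimes\infty}$, the law $\Pi$ has density $P(s)/W_Q(s)$ on sequences whose initial tokens spell a word $s$ of length exactly $m$, and density zero elsewhere. Its relative entropy is therefore $m\Delta+o(m)$. By the chain rule, this equals $\sum_i\kappa_i$, where
$$\kappa_i=\mathbb E\,\mathrm{KL}\big(\Pi(T_i\in\cdot\mid T_{<i})\,\|\,Q\big).$$

Define the probability measure
$$\mu^{(m)}=\frac1{\mathbb EJ}\sum_{i\ge0}\Pi\big(J>i,\ (T_{i+1},T_{i+2},\dots)\in\cdot\,\big).$$
The event $J>i$ is determined by $T_1,\dots,T_i$. By convexity and the chain rule, the marginal on $j$ tokens satisfies
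$$\mathrm{KL}\big(\mu_j^{(m)}\|Q^{\otimes j}\big)\le\frac1{\mathbb EJ}\sum_{i\ge0}(\kappa_{i+1}+\dots+\kappa_{i+j})\le\frac{j(m\Delta+o(m))}{\mathbb EJ}.$$

The support of $Q$ is finite, so along a subsequence $\mathbb EJ/m\to\rho>0$ and $\mu^{(m)}\to\mu$ weakly. Shifting changes $\mu^{(m)}$ by at most $1/\mathbb EJ$ in total variation, so $\mu$ is stationary.

Let $N_w$ count the occurrences of a word $w$ in $T_1T_2\cdots$ that start inside $T_1$. Then
$$\mathbb EJ\cdot\mathbb E_{\mu^{(m)}}N_w=mP(w)+O(|w|),$$
so $P(w)=\rho\,\mathbb E_\mu N_w$. Summing over single letters gives $\rho\,\mathbb E_\mu|T_1|=1$. Thus the stationary concatenation has text law $P$.

Finally,
$$\big\|\sqrt{\mu_j}-\sqrt{Q^{\otimes j}}\big\|_2^2\le\mathrm{KL}(\mu_j\|Q^{\otimes j})\le j\Delta/\rho.$$
Restricting both vectors to $E$ and applying the triangle inequality gives (8). ∎

For $z\in[0,\infty)^{\mathcal A}$, write $z^w=\prod_iz_{w_i}$ and $\widehat Q(z)=\sum_tQ(t)z^t$.

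**Lemma A.2.** If $Q\in\mathcal U_d$, then $\Delta(Q)=0$ on the source $P_Q$. If $Q,Q'\in\mathcal U_d$ generate the same source, then $\widehat Q=1$ and $\widehat{Q'}=1$ have the same nonnegative solutions.

*Proof.* Let $\ell$ be the largest token length and $q=\min_aQ(a)$. Requiring cuts at both ends of $w$ gives $P_Q(w)\ge\rho W_Q(w)$.

For $|w|\ge\ell$, decomposing at the first and last cuts gives
$$P_Q(w)\le\sum_{w=xw'y,\ |x|,|y|<\ell}W_Q(w')\le\ell^2q^{-2\ell}W_Q(w).$$
For shorter words, $W_Q(w)\ge q^\ell$. Hence $P_Q$ and $W_Q$ agree up to constant factors, and $\Delta(Q)=0$.

Since $\sum_wW_Q(w)z^w=\sum_j\widehat Q(z)^j$, the series $\sum_wP_Q(w)z^w$ converges exactly when $\widehat Q(z)<1$. The source therefore determines this set. Along each nonnegative ray from the origin, $\widehat Q$ increases strictly from $0$ to $\infty$. So the source also determines the set where $\widehat Q=1$. ∎

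### A.2 The source

Write $d-3=\sum_{b=1}^s(2^{k_b}-1)$ by repeatedly subtracting the largest possible term. Each subtraction at least halves the remainder, so $K:=\sum_bk_b=O(\log^2d)$.

The alphabet consists of the group $\{0,1\}$ and $s$ disjoint, ordered auxiliary groups of sizes $k_1,\dots,k_s$. Put $\eta=1/\log d$. Define a lexicon $Q_*$ by (5), with the following parameters:

- $v(0)=(1-\eta)p$, $v(1)=(1-\eta)(1-p)$, and $v(a)=\eta/K$ for auxiliary $a$.
- $N(0,1)=(2p-1)/p$.
- $N(a,a')=\eta/(4K)$ if $a<a'$ belong to the same auxiliary group.
- All other entries of $N$ are zero.

Call a nonempty set of letters *admissible* if it lies in one group. There are exactly $d$ admissible sets $S$. For each of them $Q_*$ has one token $t_S$, which lists $S$ in increasing order, and it has no other tokens. Thus $Q_*\in\mathcal U_d$.

Let the source be $P_{Q_*}$. We have $u(0)=(1-p)/p$, $u(1)=1$, and $u(a)\ge3/4$ for auxiliary $a$. By (5), $\delta=\Omega(\eta/K)=\Omega(\log^{-3}d)$.

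From any letter, the next letter is auxiliary with probability at most $2\eta$. The transitions within $\{0,1\}$ differ from those of the switching chain by $O(\eta)$. Consequently,
$$P(0),P(1)\to\tfrac12,\qquad P(01),P(10)\to\tfrac p2.$$
Since $\eta\log(K/\eta)\to0$, we also have $H_\infty\to H_{\rm Ber}(p)$ and $H(X_1)\to\log2$.

The budget permits blocks of length $r=\Omega(\log d/\log\log d)$. Their loss is at most $H_\infty+H(X_1)/r$, which proves (c).

### A.3 Identifying the optimal lexicons

**Lemma A.3.** Every optimal $Q\in\mathcal U_d$ is obtained from $Q_*$ by permuting the letters within each token and keeping its weight.

*Proof.* Lemma A.2 gives $\Delta(Q_*)=0$. An optimal $Q$ therefore has $\Delta(Q)=0$, and by Lemma A.1 it generates the same source.

Fix an admissible $S$. Let $f_S$ and $F_S$ be the polynomials $1-\widehat Q_*$ and $1-\widehat Q$, respectively, with all variables outside $S$ set to zero. By Lemma A.2 they have the same nonnegative zeros.

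*The polynomial $f_S$ is irreducible.* It is multilinear, so the two factors in a nontrivial factorization would involve disjoint sets of variables. Normalize both to have constant term $1$, and choose $z_a$ and $z_{a'}$ from different factors. The coefficient of $z_az_{a'}$ would be $Q_*(a)Q_*(a')>0$. But no nonconstant term of $f_S$ has a positive coefficient.

*It divides $F_S$.* Choose $a\in S$ and write $f_S=g-z_ah$, where $g$ and $h$ involve only the other variables. Both are positive when those variables are small and positive. Substituting $z_a=g/h$ therefore makes $F_S$ vanish on an open set, and hence identically. Divisibility follows from irreducibility and Gauss's lemma.

*Each $S$ requires its own token.* The highest-degree homogeneous part of $f_S$ is a nonzero multiple of $\prod_{a\in S}z_a$. This monomial thus divides the highest-degree part of $F_S$. Hence $Q$ has a token $t'_S$ whose set of letters is exactly $S$. There are $d$ admissible sets, so these are all the tokens of $Q$.

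*The tokens are permutations.* We use induction on $|S|$. If $S=\{a\}$, then $t'_S=a$, because every letter belongs to the support. Comparing the roots of $f_S$ and $F_S$ gives $Q(a)=Q_*(a)$.

For $|S|\ge2$, the induction hypothesis gives
$$F_S-f_S=\Big(\prod_{a\in S}z_a\Big)\Big(Q_*(t_S)-Q(t'_S)\prod_{a\in S}z_a^{e_a}\Big),$$
where $e_a+1$ is the number of copies of $a$ in $t'_S$. So $\prod_az_a^{e_a}$ is a positive constant on the set of strictly positive zeros of $f_S$. That set is bounded, and any chosen coordinate can be made arbitrarily small on it. Therefore every $e_a$ is zero, and $Q(t'_S)=Q_*(t_S)$. ∎

### A.4 The loss

Let $Q$ be optimal. Consider an auxiliary token with letters $a_1<\dots<a_j$, where $j\ge2$. By Lemma A.3, its weight divided by the product of the weights of its letters is
$$\prod_{i<j}\frac{N(a_i,a_{i+1})}{u(a_i)v(a_{i+1})}\le3^{-(j-1)}<1.$$
No Viterbi parse uses it.

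The only other token longer than one letter is $01$ or $10$, and its occurrences cannot overlap. All of them are used if $2p-1>(1-\eta)(1-p)^2$. None is used under the reverse strict inequality. For large $d$, these are the cases $p\ge2-\sqrt2$ and $p<2-\sqrt2$. The token frequencies converge to those in Section 3, so (3) proves (a).

For any other encoder and any $Q'$ in (2), pass to a subsequence that attains the lower limit and along which the expected token counts per character converge. Up to $o(1)$, the three binary tokens have frequencies $(\frac12-x,\frac12-x,x)$ for some $x\in[0,p/2]$. The function $\Phi$ is continuous and concave, so its minimum on this segment is at an endpoint. The endpoint values are $H_{\rm Ber}(p)+\Gamma_0(p)$ and $H_{\rm Ber}(p)+\Gamma_1(p)$. This proves (b). ∎

## B Analysis of fixed sources: Proofs for Section 4.1

Here $Q_*$ is given by (7). Write $W_*=W_{Q_*}$, and let $1/\rho_*$ be its mean token length. The constants $c,C>0$ depend only on $Q_*$ and may change from line to line. We assume throughout that $d$ is large.

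### B.1 Properties of the source

First,

$$P(w)\le Ce^{-c|w|}\quad(w\in\mathcal A^+),\qquad P(w)\ge e^{-C|w|}\quad(w\in\mathcal A_0^+).\tag{9}$$

The lower bound follows by generating $w$ one letter at a time.

For the upper bound, the tokens that are prefixes of a given word are either all markers or all tokens of $Q_0$. Their total weight is at most $\max\{\eta,1-\eta\}<1$. Token lengths have an exponential moment, so for small enough $c$,
$$\sum_{t\text{ prefix of }w}Q_*(t)e^{c|t|}\le1\qquad\text{for every }w.$$
Induction on length gives $W_*(w)\le e^{-c|w|}$. Now decompose an occurrence of $w$ at its first and last generating cuts. There are $O(|w|^2)$ choices, including the case of no cut. By the exponential tail of token lengths, each has probability at most $Ce^{-c|w|}$. Decreasing $c$ proves (9).

Second, every occurrence of a marker is a generating token. Hence

$$P(\omega_n)=\rho_*Q_*(\omega_n),\qquad P(\omega_nw\omega_n)=\rho_*Q_*(\omega_n)^2W_*(w).\tag{10}$$

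Given either occurrence, the text on each side is a concatenation of independent tokens from $Q_*$. The conditional probability of a further marker of index at least $n$, outside the occurrence and within distance $D$ of it, is thus at most $2D\gamma^n$.

### B.2 An upper bound on the objective

**Lemma B.1.** $\inf_{\mathcal U_d}\Delta\le Cd^2\gamma^{0.98d}$.

*Proof.* Keep the first $\lfloor d/100\rfloor$ tokens of $Q_0$ and the markers of index less than $0.98d$. By the choice of $\gamma$,
$$\sum_{t\text{ dropped}}|t|Q_*(t)\le Cd\gamma^{0.98d}.$$
Put $\xi=\gamma^d$. Give each kept token the weight $(1-\xi)Q_*(t)$, and add the remaining mass uniformly to the letters. This defines $Q'\in\mathcal U_d$.

Let $\widetilde Q(t)=(1-\xi)Q_*(t)$ for kept tokens, and $\widetilde Q(t)=(\xi/(2|\mathcal A|))^{|t|}$ for dropped tokens. Then $W_{Q'}\ge W_{\widetilde Q}$. To see this, split the added mass of each letter equally between two copies, labelled "start" and "continue". Spelling dropped tokens with these copies maps parses injectively to labelled parses of at least the same weight.

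Write $X_{1:m}=xsy$, where $s$ lies between the first and last generating cuts. If there is no cut, take $x=X_{1:m}$. Then $\mathbb E(|x|+|y|)=O(1)$, so spelling $x$ and $y$ has an expected cost that is bounded in $m$.

Given $|x|$ and $|y|$, the word $s$ has law $W_*(s)/Z_{|s|}$, where $Z_n=\sum_{|w|=n}W_*(w)$. Each $Z_n$ is positive, and $Z_n\to\rho_*$ by the renewal theorem. Therefore
$$\mathbb E\log\frac1{W_*(s)}\le H(X_{1:m})+O(1).$$

Given $s$ as well, its generating parse $(T_i)$ has law $\prod_iQ_*(T_i)/W_*(s)$. Jensen's inequality yields
$$\mathbb E\log\frac{W_*(s)}{W_{\widetilde Q}(s)}\le\mathbb E\sum_i\log\frac{Q_*(T_i)}{\widetilde Q(T_i)}\le m\log\frac1{1-\xi}+m\log\frac{2|\mathcal A|}\xi\sum_{t\text{ dropped}}|t|Q_*(t).$$
Add the two bounds, divide by $m$, and let $m\to\infty$. ∎

### B.3 Proof of Theorem 4.3

Suppose $Q\in\mathcal U_d$ has $\Delta=\Delta(Q)\le\gamma^{\alpha d}$, where $\alpha\in\{0.95,2\}$. Parse the source by the process $\mu$ of Lemma A.1. In this subsection, tokens and cuts refer to that parse.

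A given position lies in a copy of the token $t$ with probability at most $|t|P(t)$. By (9), there is an integer constant $K$ such that

$$\Pr(\text{a given position lies in a token longer than }Kd)\le\gamma^{3d}.\tag{11}$$

**Step 1: Markers are rarely cut.** Call a cut *open* if it lies strictly inside a marker, and *closed* otherwise. Let $\rho_o$ and $\rho_c$ be the densities of the two kinds.

The tokens of length at most $Kd$ have at most $Kd^2$ substrings of any given length. So some word $w\in\mathcal A_0^+$ of length $\lceil3\log_2d\rceil$ is a substring of none of them. Every occurrence of $w$ contains a closed cut or lies in a longer token. By (9) and (11), $\rho_c\ge d^{-C}$.

Let $E$ be the set of tokens ending in $\langle$ or $\bullet$. Let $F$ be the set of tokens starting with neither $\bullet$ nor $\rangle$. Then
$$\rho\mu(E)=\rho_o,\qquad\rho\mu(F)=\rho_c,\qquad\mu(E\times F)=0.$$
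Applying (8) to $F$ gives $Q(F)\ge\rho_c/2$. Applying it to $E\times F$ gives $\rho Q(E)Q(F)\le2\Delta$. Applying it to $E$ now gives
$$\rho_o\le2\rho Q(E)+2\Delta\le d^C\gamma^{\alpha d}.$$

**Step 2: Markers consume most of the budget.** Say that a token has *type $n$* if its length is at most $Kd$ and the longest marker it contains is $\omega_n$. A token has at most one type.

Let $0.1d\le n\le2d$. Let $\mathcal E$ be the event that $\omega_n$ occurs at a given position, or the event that $\omega_nw\omega_n$ does, for a fixed $w$ with $|w|\le\sqrt d$. Say that $\mathcal E$ *fails* if a displayed copy of $\omega_n$ does not lie in a token of type $n$.

Failure requires an open cut in that copy, a covering token longer than $Kd$, or a longer marker within distance $Kd$. The word $w$ is too short to contain a longer marker. By Step 1, (11) and the observation following (10),

$$\Pr(\mathcal E\text{ occurs and fails})\le d^C\big(\gamma^{\alpha d}+\gamma^{0.1d}\Pr(\mathcal E)\big).\tag{12}$$

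Since $P(\omega_n)\ge c\gamma^n$, an occurrence of $\omega_n$ fails with conditional probability at most $e^{-cd}$ whenever $0.1d\le n\le(\alpha-0.05)d$. The dictionary therefore contains a token of each of these types.

For $\alpha=2$ this requires more than $d$ tokens. Hence $\inf_{\mathcal U_d}\Delta\ge\gamma^{2d}>0$, and optimal lexicons exist. By Lemma B.1, each of them satisfies our hypothesis with $\alpha=0.95$. We use this value from now on.

**Step 3: Some marker is its own token.** Every type in $[0.1d,0.9d]$ occurs. If every type in $[0.1d,0.4d]$ occurred at least twice, the dictionary would have at least $1.1d-2>d$ tokens. So for some $n\in[0.1d,0.4d]$ there is exactly one token $t$ of type $n$. It covers an occurrence of $\omega:=\omega_n$ with conditional probability at least $1-e^{-cd}$.

The token $t$ contains only one copy of $\omega$, since a second copy lies within distance $Kd$ with conditional probability at most $2Kd\gamma^n$. Write $t=x\omega y$.

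If $x$ were nonempty, the letter preceding $\omega$ would take one value with probability at least $1-e^{-cd}$. But this letter is the last letter of an independent token from $Q_*$, and its law is fixed and nondegenerate. Thus $x$ is empty. The same argument applies to $y$, so $t=\omega$.

**Step 4: The marker reveals the lexicon.** Put
$$A=\rho Q(\omega)^2,\qquad A_*=\rho_*Q_*(\omega)^2\ge c\gamma^{0.8d}.$$
Let $w$ be any word with $|w|\le\sqrt d$, possibly empty. Let $\phi(w)$ be the probability that $\omega w\omega$ occurs at a given position with both copies of $\omega$ being tokens. By (10), (12) and Step 3,
$$|\phi(w)-A_*W_*(w)|\le e^{-cd}A_*.$$

Let $E_j$ be the set of tuples $(\omega,t_1,\dots,t_j,\omega)$ with $t_1\cdots t_j=w$. Then
$$\phi(w)=\sum_{j\le|w|}\rho\mu(E_j),\qquad AW_Q(w)=\sum_{j\le|w|}\rho Q^{\otimes(j+2)}(E_j).$$
By (8) and the triangle inequality in $\ell^2$,
$$\Big|\sqrt{\phi(w)}-\sqrt{AW_Q(w)}\Big|\le d\sqrt\Delta\le e^{-cd}\sqrt{A_*}.$$

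Since $W_*\le1$, these estimates give $(A/A_*)W_Q(w)=W_*(w)+O(e^{-cd})$. Taking $w$ empty gives $A/A_*=1+O(e^{-cd})$. Hence
$$W_Q(w)=W_*(w)+O(e^{-cd})\qquad\text{uniformly for }|w|\le\sqrt d.$$

Inverting the formal series $W_Q=\sum_{j\ge0}Q^j$ gives
$$Q(t)=\sum_{j\ge1}(-1)^{j-1}\sum_{\substack{w_1\cdots w_j=t\\ w_i\text{ nonempty}}}\ \prod_iW_Q(w_i),$$
and likewise for $Q_*$. There are $2^{|t|-1}$ products, each with at most $|t|$ factors in $[0,1]$. For $|t|\le\sqrt d$, it follows that
$$|Q(t)-Q_*(t)|\le C\sqrt d\,2^{\sqrt d}e^{-cd}.$$
Decreasing $c$ completes the proof. ∎

### B.4 Proof of Corollary 4.4

Call a position *bad* if its token in $\mathsf{enc}_Q$ is outside the support of $Q_*$. By (9), tokens longer than $\sqrt d$ cover an expected fraction at most
$$d\sup_{|t|>\sqrt d}|t|P(t)=o(1)$$
of the positions.

By Theorem 4.3, any other token outside that support has weight at most $e^{-cd}$. Each use contributes at least $cd$ to $-\log V_Q$. By (4), $\mathcal V(Q)=O(1)$. These tokens are therefore used $O(1/d)$ times per character and cover a fraction $O(d^{-1/2})$ of the positions. Thus the upper expected density of bad positions tends to zero as $d\to\infty$.

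Fix $w\in\mathcal A_0^*$. Occurrences of $\rangle w\langle$ are disjoint, so those containing no bad position have density at least $P(\,\rangle w\langle\,)-o(1)$. In such an occurrence both brackets belong to marker tokens. The encoder therefore cuts at both ends of $w$, and between these cuts it uses a Viterbi parse of $w$ under $Q$.

The word $w$ has finitely many parses, and their weights converge to their weights under $Q_*$. For large $d$, the parse used is thus also a Viterbi parse under $Q_*$. It contains at least $n_t(w)$ copies of $t$. Sum over a finite set of words $w$, let $d\to\infty$, and then let the set increase to $\mathcal A_0^*$. ∎

### B.5 Proof of Theorem 4.5

Take $Q_0$ to be (6). Then $Q_*$ has the form (5). Scale the initial distribution from Section 3 by $1-\eta$, and add
$$v(\langle)=\eta,\qquad N(\langle,\bullet)=N(\bullet,\bullet)=\gamma,\qquad N(\langle,\rangle)=N(\bullet,\rangle)=1-\gamma.$$
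The source is therefore first-order Markov on five letters.

For small $\eta$, the Viterbi parse of a binary word under $Q_*$ uses every occurrence of $01$ if $p\ge2-\sqrt2$, and none otherwise. Let $\eta\to0$ with $\gamma$ fixed. The limiting kernel has $\{0,1\}$ as its only closed class, and on this class it is the switching chain. Hence $H_\infty\to H_{\rm Ber}(p)$, and $(f_0^*,f_1^*,f_{01}^*)$ converges to the frequencies in Section 3. Fix $\eta$ small enough, and apply Corollary 4.4 and (3). ∎

## C The one-bit bound: Proof of Theorem 4.6

For (a), mix the law of $X_{1:r}$ with an arbitrarily small mass on the letters. Once $d\ge|\mathcal A|^r+|\mathcal A|$, this shows that $\inf_{\mathcal U_d}\mathcal M\le H(X_{1:r})/r$. Thus $\Delta(Q_d)\to0$, and (4) applies.

The rest of this appendix proves (b). All $o(1)$ terms refer to an integer parameter $L\to\infty$, which is fixed before $d$ grows.

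### C.1 Stochastic source and lexicon

Put $r=\lceil L^{3/2}\rceil$ and $B=\lfloor2^L/L^{10}\rfloor$. The alphabet $\mathcal A_0$ consists of $0$ and distinct letters $z_1,\dots,z_r$ for each label $z\in\{1,\dots,B\}$. Define
$$D_{j,z}=0^{jL}z_1\cdots z_{r-j},\qquad0\le j<r.$$

Set $Q_0(0^k)=(1-L^{-2})2^{-k}$ for $k\ge1$. Distribute the remaining mass uniformly within each of the following classes.

| Tokens | Total mass |
|---|---|
| the words $D_{0,z}$ | $L^{-2}-2L^{-3}$ |
| the words $D_{j,z}$ with $1\le j<r$ | $L^{-3}$ |
| the single letters $z_i$ | $L^{-3}$ |

This lexicon is thin. Form $Q_*$ by (7) with $\eta=(1-\gamma)L^{-3}$, and let $P=P_{Q_*}$. Write
$$\theta=(1-\eta)(1-L^{-2}),\qquad\lambda=\frac{1+\theta}2=1-\frac{1+o(1)}{2L^2}.$$
For $n\ge1$, summing and maximizing over the compositions of $n$ gives

$$W_*(0^n)=\tfrac\theta2\lambda^{n-1},\qquad V_{Q_*}(0^n)=\theta2^{-n}.\tag{13}$$

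The mean token length is $2\theta+O(rL^{-2})=2+o(1)$.

### C.2 The source has finite order and small entropy rate

Let $x$ be a word of length $k=r(L+1)$. We claim that the array $(u,v)\mapsto W_*(uxv)$, indexed by pairs of words, has rank at most one. This holds whenever $x$ forces a cut at a fixed place. There are three cases.

1. *The word $x$ contains a marker letter.* A bracket forces a cut beside it. At a letter $\bullet$, the geometric weight of the enclosing marker factors into a left part and a right part.

2. *It contains no marker letter, but one of its first $rL$ letters is nonzero.* Within a token, $z_i$ can be followed only by $z_{i+1}$, and $z_r$ by nothing. One of the next $r$ boundaries is therefore a forced cut.

3. *It begins with $0^{rL}$.* Write $u=u'0^i$, where $u'$ does not end in $0$. Every parse cuts after $u'$. A token $D_{j,z}$ can take at most $(r-1)L$ zeros from the end of the run, so at least one zero of $x$ is left to the all-zero tokens. By (13),
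$$W_*(uxv)=W_*(u')\,\lambda^i\,W_*(xv).$$

The renewal theorem gives
$$P(w)=\rho_*^{-1}\lim_{n\to\infty}\sum_{|u|=|v|=n}W_*(uwv).$$
Hence $(u,v)\mapsto P(uxv)$ also has rank at most one. That is, $P(uxv)P(x)=P(ux)P(xv)$, so the source is Markov of order at most $k$.

To bound the entropy rate, record each generating token that is not all zeros, together with the total length of the all-zero tokens immediately before it. These records are independent and determine the text. They occur at rate $O(L^{-2})$ per character.

The recorded length has entropy $O(\log L)$. The recorded token has entropy $O(\log(rB))=O(L)$; the marker index contributes only $O(\eta L^2/(1-\gamma))=O(1/L)$ to this. Therefore $H_\infty=O(1/L)$.

### C.3 The Viterbi parse has large loss

Consider an occurrence of $0^nz_1\cdots z_r$ in which the run of zeros is maximal. Every parse under $Q_*$ cuts at both of its ends.

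Let $\sigma=Q_*(z_i)$, which does not depend on $z$ or $i$. Since $r\le L^2$ and $B\le2^L/L^{10}$, we have $2^L\sigma\ge L^5/2$.

Spelling all $r$ letters is worse than using $D_{0,z}$. Every other parse uses some $D_{j,z}$ with $jL\le n$, followed by $j$ single letters. By (13), the best parse with a given $j$ has weight between $\frac12$ and $1$ times
$$2^{-n}(2^L\sigma)^j\,Q_*(D_{j,z}).$$
Moreover, $Q_*(D_{j+1,z})/Q_*(D_{j,z})\ge L^{-3}$. Increasing $j$ by one therefore multiplies the best weight by at least $L^2/4>1$. Every Viterbi parse thus takes
$$j=\min\{\lfloor n/L\rfloor,\ r-1\}$$
and emits this many single letters.

Generating tokens of the form $D_{0,z}$ occur at rate $(1+o(1))/(2L^2)$. By (13), the run of zeros before such a token has length at least $n\ge1$ with probability
$$(1-\theta)\sum_{i\ge n}W_*(0^i)=\theta\lambda^{n-1}.$$
The expected number of single letters emitted there is
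$$\sum_{j=1}^{r-1}\theta\lambda^{jL-1}=(1+o(1))\,2L,$$
because $1-\lambda^L=(1+o(1))/(2L)$ and $\lambda^{(r-1)L}\to0$.

Let $g_{z_i}$ be the density of the tokens $z_i$ obtained in this way. Then $f^*_{z_i}\ge g_{z_i}$ and $\sum_{z,i}g_{z_i}=(1+o(1))/L$. By symmetry in $z$, each $g_{z_i}$ is at most a $1/B$ fraction of this total. Hence
$$\Phi(g)\ge(1-o(1))\frac{\log B}L=\log2-o(1).$$

Fix $L$ so large that $H_\infty\le\epsilon$ and $\Phi(g)>\log2-\epsilon$. By Corollary 4.4 and (3), every optimal $Q\in\mathcal U_d$ has $\mathcal L(\mathsf{enc}_Q)\ge\log2-\epsilon$ for all sufficiently large $d$. ∎
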